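\documentclass[12pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Sall}{{\mathcal S}^{M}_{m,B'}}
\newcommand{\Ssmall}{{\mathcal S}^{M,\eta_0}_{m,B'}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof for DN neural operators]{A short proof of the quantitative approximation theorem for Dirichlet-to-Neumann neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of a theorem of Kow, Aspri, Francini and Wang: the map from a conductivity to its Dirichlet-to-Neumann map (DN map) is approximated to accuracy $\eps$ by neural operators of bounded width, depth $O(\log\eps^{-1})$, and ranks algebraic in $\eps^{-1}$. After one integration by parts, each matrix coefficient of the DN map has exactly the form that their architecture outputs. The remaining estimates are geometric series, provided that they are made on the region where the conductivity varies. The proof uses the same architecture and lowers all four ranks. A separate short argument removes the smallness condition on the conductivity.
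\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Neural operators are networks whose inputs and outputs lie in infinite-dimensional spaces. They are used as surrogates when a PDE must be solved for many different coefficients. This happens in Calder\'on's problem, where an iterative reconstruction repeatedly evaluates the map from a conductivity $\gamma$ to its DN map $\Lambda_\gamma$.

For a general Lipschitz operator, the size of a surrogate with accuracy $\eps$ can be exponential in a power of $\eps^{-1}$ \cite{LS23}. Kow, Aspri, Francini and Wang \cite[Theorem~7]{KAFW26} showed that algebraic size is enough for $\gamma\mapsto\Lambda_\gamma$ on a ball in dimension $d=2,3$, under a smallness condition on $\gamma^{-1/2}\Delta\gamma^{1/2}$. Our purpose is to prove their theorem more simply.

\subsection{Related works}

The architecture of \cite{KAFW26} is built from the nonlocal layers of \cite{KLL23}. Its layers carry out a Picard iteration with a truncated Green's function, an idea that \cite{KAFW26} takes from \cite{FTO24,FW25}. Iterative solvers for elliptic equations are also turned into networks in \cite{KLM21,MLR21,MS24}. For Calder\'on's problem, \cite{CMV24} proves qualitative approximation by DeepONets, while \cite{dHKLN25,STW26} study neural operators for the inverse map.

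The only earlier proof of the theorem that we know is the one in \cite{KAFW26}. It first truncates the DN map by a low rank estimate of Abraham and Nickl \cite{AN20}, and then splits each coefficient into two terms. One term is approximated by the Picard iteration, with the truncation of the Green's function controlled by its fractional Sobolev regularity on $B\times B$. The other is approximated by eigenfunction expansions of $\gamma^{\pm1/2}$ and their gradients, using $L^4$ bounds for spherical harmonics \cite{Sog88}. Both errors come with powers of the boundary rank $J$, which have to be offset by the other parameters.

\subsection{Our results and contributions}

We keep the architecture and the Picard iteration of \cite{KAFW26}. The other ingredients just listed can be dropped, for three reasons.

First, the coefficients need not be split. In \cite[(24)]{KAFW26}, an integration by parts is applied to the part of the solution that vanishes on the boundary. Since $\gamma-1$ has compact support, it applies to the whole solution. The second term and its approximation then disappear.

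Second, the iteration only sees the interior region $B'$ where $\gamma$ may differ from $1$. The norms on $B'$ of the harmonic extensions of the boundary modes are square summable, with an exponentially small tail. This one fact gives the low rank approximation and makes the iteration error independent of $J$.

Third, the Green's operator only has to be truncated in operator norm. It is diagonal in the basis used by the network, so the error is the reciprocal of an eigenvalue.

Apart from textbook facts on Sobolev spaces, the Dirichlet problem and spherical harmonics, the proof uses only Weyl's law. The resulting Theorem~\ref{thm:main} holds for every $d\ge2$ and compares with \cite{KAFW26} as follows. Here $t\in(0,2-d/2)$ is arbitrary, and $\kappa_1,\kappa_2$ are positive exponents depending on $d$ and on the smoothness of $\gamma$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
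 &\text{\cite[Theorem 7]{KAFW26}}&\text{Theorem \ref{thm:main}}\\ \hline
\text{depth}&O(1+\log\eps^{-1})&O(1+\log\eps^{-1})\\
\text{width}&\text{absolute constant}&8\\
\text{hidden rank }N_1&O(\eps^{-2d/t})&O(\eps^{-d/2})\\
\text{projection ranks }N_2,\,N_3&O(\eps^{-\kappa_1}),\ O(\eps^{-\kappa_2})&0,\ 0\\
\text{boundary rank }J&O(\eps^{-1/2})&O((1+\log\eps^{-1})^{d-1})
\end{array}
\]
Section~\ref{sec:large}, which is not needed for Theorem~\ref{thm:main}, obtains the same bounds without the smallness condition.

The individual tools are known. We use Alessandrini's identity \cite{Ale88} and the reduction to a Schr\"odinger equation \cite{SU87}, as does \cite{KAFW26}. Exponential decay of the coefficients, derived from the interior decay of harmonic polynomials, is due to Mandache \cite{Man01}. A Hilbert--Schmidt tail estimate of the form used here appears, for general domains, in \cite[Section~3.1]{SJ26}. Exact multiplication by rectified quadratic units comes from \cite{LTY20}, and neurons indexed by sign vectors are used to form products in \cite{LTR17}. The damping in Section~\ref{sec:large} is Richardson's iteration, which is used for neural operators in \cite{MS24}.

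\section{The Dirichlet-to-Neumann map}

Let $B\subset\R^d$, $d\ge2$, be a ball centered at the origin. Fix a ball $B'\Subset B$ and numbers $s>2+d/2$, $0<m\le M$ and $\eta_0\in(0,1)$. For a conductivity $\gamma$, write
\[
\gamma_1=\gamma^{1/2},\qquad\gamma_2=\gamma^{-1/2},\qquad q=\gamma_2\Delta\gamma_1 .
\]
Let $C_\Delta\ge1$ be a constant such that $\|u\|_{H^2(B)}\le C_\Delta\|\Delta u\|_{L^2(B)}$ for $u\in H^2(B)\cap H^1_0(B)$. The classes considered in \cite{KAFW26} are
\begin{align*}
\Sall&=\{\gamma\in H^s(B):\ \gamma\ge m,\ \|\gamma\|_{H^s(B)}\le M,\ \gamma=1\text{ in }B\setminus B'\},\\
\Ssmall&=\{\gamma\in\Sall:\ C_\Delta\|q\|_{L^\infty(B)}\le\eta_0\}.
\end{align*}
We always assume $\gamma\in\Sall$. By Sobolev embedding, $\gamma_1$ and $\gamma_2$ are then uniformly bounded in $C^2(\bar B)$. The functions $\nabla\gamma_1$ and $q$ vanish outside $B'$.

Constants $C$ depend only on $d,B,B',s,m,M,\eta_0$. We write $\la\cdot,\cdot\ra$ for the inner product of $L^2(B)$. The symbol $\|\cdot\|$ without a subscript denotes the norm of $L^2(B')$, \emph{on the smaller ball}, or the corresponding operator norm.

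For $f\in H^{1/2}(\partial B)$, let $u\in H^1(B)$ solve $\nabla\cdot(\gamma\nabla u)=0$ with trace $f$. The DN map is defined by
\[
\la\Lambda_\gamma f,v|_{\partial B}\ra_{\partial B}=\int_B\gamma\nabla u\cdot\nabla v\,dx,\qquad v\in H^1(B).
\]
The operator to be approximated is $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_1$.

\subsection{Low rank approximation}

Let $\{\phi_j\}_{j\ge0}$ be an orthonormal basis of $L^2(\partial B)$ of real spherical harmonics, ordered by degree, with $-\Delta_{\partial B}\phi_j=\lambda_j\phi_j$. For $r\ge0$, the space $H^r(\partial B)$ is normed so that the functions $\phi_j^{(r)}=(1+\lambda_j)^{-r/2}\phi_j$ are orthonormal. Let $\HH_r$ be the space of Hilbert--Schmidt operators $H^r(\partial B)\to L^2(\partial B)$ with orthonormal basis
\[
b^{(r)}_{jk}:f\mapsto\la f,\phi_j^{(r)}\ra_{H^r(\partial B)}\,\phi_k,\qquad j,k\ge1.
\]
The coefficients $c_{jk}=\la\tilde\Lambda_\gamma\phi_j,\phi_k\ra_{\partial B}$ vanish if $j=0$ or $k=0$, since $\phi_0$ is constant. We will see in \eqref{entries} that they are square summable, so that
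\begin{equation}\label{matrix}
\tilde\Lambda_\gamma=\sum_{j,k\ge1}(1+\lambda_j)^{-r/2}c_{jk}\,b_{jk}^{(r)}\in\HH_r .
\end{equation}

We will cut this sum off at degree $L$. Let $J_L$ be the number of $\phi_j$ of degree between $1$ and $L$, let $v_j$ be the harmonic extension of $\phi_j$, and put
\[
h_j=\|v_j\|_{H^1(B')}.
\]
Since $v_j$ is a homogeneous polynomial, a scaling (see Appendix~\ref{app}) gives $\rho=\rho(B,B')\in(0,1)$ such that
\begin{equation}\label{tail}
J_L\le CL^{d-1},\qquad\sum_{j>J_L}h_j^2\le C\rho^{2L}\qquad(L\ge0).
\end{equation}
In particular, $\sum_{j\ge1}h_j^2\le C$.

\subsection{Coefficients of low rank approximation}

Let $u_j$ solve the conductivity equation with trace $\phi_j$, and set $w_j=\gamma_1u_j$. Let $A:L^2(B)\to H_0^1(B)$ be the inverse of the Dirichlet Laplacian, so that $\Delta Af=f$.

\begin{lemma}\label{lem:coeff}
For all $j,k\ge1$,
\begin{equation}\label{coeff}
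c_{jk}=-2\la\nabla\gamma_1\cdot\nabla v_k,\,w_j\ra\qquad\text{and}\qquad w_j=v_j+A(qw_j).
\end{equation}
\end{lemma}

\begin{proof}
As $v_k$ is harmonic and $u_j-v_j\in H^1_0(B)$, we have $\int_B\nabla v_j\cdot\nabla v_k=\int_B\nabla u_j\cdot\nabla v_k$. The field $(\gamma-1)\nabla v_k$ has compact support in $B$ and divergence $2\gamma_1\nabla\gamma_1\cdot\nabla v_k$. Hence
\[
c_{jk}=\int_B(\gamma-1)\nabla u_j\cdot\nabla v_k\,dx=-2\int_B\gamma_1u_j\,\nabla\gamma_1\cdot\nabla v_k\,dx .
\]
Next, in the weak sense,
\[
0=\nabla\cdot(\gamma\nabla u_j)=\nabla\cdot(\gamma_1\nabla w_j-w_j\nabla\gamma_1)=\gamma_1(\Delta w_j-qw_j).
\]
Thus $\Delta(w_j-v_j)=qw_j$, and $w_j-v_j\in H_0^1(B)$ because $\gamma_1=1$ near $\partial B$.
\end{proof}

\subsection{Iterative solutions}

Let $\{\Phi_n\}_{n\ge1}$ be a real orthonormal basis of $L^2(B)$ of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\mu_1\le\mu_2\le\cdots$. By Weyl's law, $\mu_n/n^{2/d}$ has a positive limit, so $\mu_n^{-1}\le Cn^{-2/d}$. For $N\ge1$, define
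\[
Tf=A(qf)=-\sum_{n=1}^\infty\mu_n^{-1}\la\Phi_n,qf\ra\Phi_n,\qquad
Sf=-\sum_{n=1}^N\mu_n^{-1}\la\Phi_n,qf\ra\Phi_n .
\]
Both functions depend only on $f|_{B'}$. Restricting them to $B'$, we may therefore also regard $T$ and $S$ as operators on $L^2(B')$. By Parseval's identity,
\begin{equation}\label{norms}
\|T\|,\ \|S\|\le\frac{\|q\|_{L^\infty(B)}}{\mu_1},\qquad\|T-S\|\le\frac{\|q\|_{L^\infty(B)}}{\mu_{N+1}}\le CN^{-2/d}.
\end{equation}

\begin{proposition}\label{prop:iter}
Let $\gamma\in\Ssmall$ and $L,N\ge1$, and put $z_j=\sum_{\ell=0}^{L-1}S^\ell v_j$. Then
\[
\|w_j\|\le Ch_j,\qquad\|w_j-z_j\|\le C\bigl(\eta_0^L+N^{-2/d}\bigr)h_j .
\]
\end{proposition}

\begin{proof}
Taking $u=\Phi_1$ in the definition of $C_\Delta$ gives $\mu_1^{-1}\le C_\Delta$. Hence $\|T\|,\|S\|\le\eta_0$, and $w_j=v_j+Tw_j$ gives $\|w_j\|\le h_j/(1-\eta_0)$. Applying $\sum_{\ell<L}S^\ell$ to $v_j=(I-S)w_j-(T-S)w_j$, we find
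\begin{equation}\label{error}
w_j-z_j=S^Lw_j+\sum_{\ell=0}^{L-1}S^\ell(T-S)w_j .
\end{equation}
The second bound now follows from \eqref{norms}.
\end{proof}

\section{Neural operators and parametric complexity}

We recall the architecture, with the rectified quadratic unit $\sigma_2(x)=\max\{x,0\}^2$ acting componentwise.

\begin{definition}[{\cite[Definition~5]{KAFW26}}]\label{def:NO}
A neural operator $\G$ of depth $\mathbf L$, widths $d_1,\dots,d_{\mathbf L}$ and ranks $N_1,N_2,N_3,J$ acts on $\gamma\in\Sall$ in three steps, in which $1\le j,k\le J$.

\smallskip\noindent
1. {\bf (Lifting)} Put $U_j^{(0)}=(v_j,\gamma_2,\Delta\gamma_1)^\top$ and $d_0=3$.

\smallskip\noindent
2. {\bf (Hidden layers)} For $1\le\ell\le\mathbf L$, put
\[
U_j^{(\ell)}=\sigma_2\Bigl(W^{(\ell)}U_j^{(\ell-1)}+\sum_{n,n'=1}^{N_1}C^{(\ell)}_{nn'}\la\Phi_{n'},U_j^{(\ell-1)}\ra\Phi_n+b^{(\ell)}\Bigr),
\]
and let $X_j=\sum_{\ell=1}^{\mathbf L}D_j^{(\ell)}U_j^{(\ell)}$.

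\smallskip\noindent
3. {\bf (Projection)} Put
\begin{align*}
\Gamma^{(1)}_{jk}&=\la\nabla\gamma_1\cdot\nabla v_k,\,X_j\ra,\\
\Gamma^{(2)}_{jk}&=\sum_{n=1}^{N_2}E_{njk}\la\Phi_n,\nabla\gamma_1+\nabla\gamma_2\ra+\sum_{n=1}^{N_3}F_{njk}\la\Phi_n,\gamma_1-\gamma_2\ra,\\
\G(\gamma)&=\sum_{j,k=1}^J(1+\lambda_j)^{-r/2}\bigl(\Gamma^{(1)}_{jk}+\Gamma^{(2)}_{jk}\bigr)b^{(r)}_{jk}.
\end{align*}
The parameters $W^{(\ell)},C^{(\ell)}_{nn'}\in\R^{d_\ell\times d_{\ell-1}}$, $b^{(\ell)}\in\R^{d_\ell}$, $D_j^{(\ell)}\in\R^{1\times d_\ell}$, $E_{njk}\in\R^{1\times d}$ and $F_{njk}\in\R$ do not depend on $\gamma$.
\end{definition}

In view of \eqref{coeff}, we take $\Gamma^{(2)}=0$ and ask the hidden layers to produce $-2z_j$.

\begin{lemma}\label{lem:net}
For $L,N\ge1$, there are $L+1$ hidden layers of width $8$ and rank $N_1=N$ such that $X_j=-2\sum_{\ell=0}^{L-1}S^\ell v_j$ for all $j$ and $\gamma$.
\end{lemma}

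\begin{proof}
Index the coordinates of $\R^8$ by $e\in\{-1,1\}^3$. Define the columns $\omega_a=(e_a)_e$ for $1\le a\le3$ and the rows $\beta_{ab}=\frac18(e_ae_b)_e$ for $1\le a<b\le3$. Pairing $e$ with $-e$ and using $\sigma_2(y)+\sigma_2(-y)=y^2$, we get
\begin{equation}\label{gate}
\beta_{ab}\,\sigma_2(x_1\omega_1+x_2\omega_2+x_3\omega_3)=\frac1{16}\sum_ee_ae_b\,(e\cdot x)^2=x_ax_b\qquad(x\in\R^3).
\end{equation}
We choose the layers so that
\begin{equation}\label{state}
U_j^{(\ell+2)}=\sigma_2\bigl(\omega_1+q\,\omega_2+(S^\ell v_j)\,\omega_3\bigr),\qquad0\le\ell<L .
\end{equation}

The first layer consists of the eight functions $\sigma_2(\pm v_j\pm1)$ and $\sigma_2(\pm\gamma_2\pm\Delta\gamma_1)$. Since $4xy=(x+y)^2-(x-y)^2$, both $v_j$ and $q$ are fixed linear combinations of them. Thus the second layer can be taken to be \eqref{state} with $\ell=0$.

By \eqref{gate}, the rows $\beta_{12}$, $\beta_{13}$, $\beta_{23}$ send \eqref{state} to $q$, $S^\ell v_j$, $qS^\ell v_j$, respectively. By the definition of $S$, the layer with
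\begin{equation}\label{weights}
b=\omega_1,\qquad W=\omega_2\beta_{12},\qquad C_{nn'}=-\delta_{nn'}\,\mu_n^{-1}\,\omega_3\beta_{23}
\end{equation}
therefore takes \eqref{state} from $\ell$ to $\ell+1$. Finally, let $D_j^{(1)}=0$ and $D_j^{(\ell)}=-2\beta_{13}$ for $\ell\ge2$.
\end{proof}

\begin{theorem}[Quantitative approximation theorem]\label{thm:main}
Let $d\ge2$, $r\ge0$, $s>2+d/2$ and $\eta_0\in(0,1)$. For each $\eps\in(0,1)$ there is a neural operator $\G$ as in Definition~\ref{def:NO} with
\[
\sup_{\gamma\in\Ssmall}\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\HH_r}\le\eps ,
\]
whose depth, widths and ranks satisfy
\begin{gather*}
\mathbf L\le C(1+\log\eps^{-1}),\qquad d_1=\dots=d_{\mathbf L}=8,\\
N_1\le C\eps^{-d/2},\qquad N_2=N_3=0,\qquad J\le C(1+\log\eps^{-1})^{d-1}.
\end{gather*}
The constant $C$ depends only on $d,B,B',s,m,M,\eta_0$.
\end{theorem}

\begin{proof}
Take the layers of Lemma~\ref{lem:net}, with $J=J_L$ and $N_2=N_3=0$. Then $\Gamma^{(1)}_{jk}=-2\la\nabla\gamma_1\cdot\nabla v_k,z_j\ra$. The function $\nabla\gamma_1\cdot\nabla v_k$ vanishes outside $B'$ and has norm at most $Ch_k$. So Lemma~\ref{lem:coeff}, Proposition~\ref{prop:iter} and the Cauchy--Schwarz inequality give
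\begin{equation}\label{entries}
|c_{jk}|\le Ch_jh_k,\qquad|c_{jk}-\Gamma^{(1)}_{jk}|\le C\bigl(\eta_0^L+N^{-2/d}\bigr)h_jh_k .
\end{equation}
We use the second bound when $j,k\le J$ and the first otherwise. The weights $(1+\lambda_j)^{-r/2}$ in \eqref{matrix} are at most $1$, so
\[
\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\HH_r}^2\le C\bigl(\eta_0^L+N^{-2/d}\bigr)^2\Bigl(\sum_{j\ge1}h_j^2\Bigr)^2+C\sum_{j>J}h_j^2\sum_{k\ge1}h_k^2 .
\]
Put $\theta=\max\{\eta_0,\rho\}<1$. By \eqref{tail}, there is a constant $C_*\ge1$ such that
\[
\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\HH_r}\le C_*\bigl(\theta^L+N^{-2/d}\bigr)\qquad\text{for all }\gamma\in\Ssmall .
\]
This is at most $\eps$ for
\[
L=\Bigl\lceil\frac{\log(2C_*/\eps)}{\log(1/\theta)}\Bigr\rceil,\qquad N=\bigl\lceil(2C_*/\eps)^{d/2}\bigr\rceil .
\]
Since $\mathbf L=L+1$, $N_1=N$ and $J\le CL^{d-1}$, the proof is complete.
\end{proof}

\begin{remark}
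Theorem~\ref{thm:main} contains \cite[Theorem~7]{KAFW26}, which is stated for $d=2,3$ and $r>0$ with the same class, norm and architecture. Indeed, $d/2<2d/t$ for every $t\in(0,2-d/2)$, and $(1+\log\eps^{-1})^{d-1}=O(\eps^{-1/2})$. If ranks are required to be positive, take $N_2=N_3=1$ with $E_{1jk}=0$ and $F_{1jk}=0$.
\end{remark}

\section{Removal of the smallness condition}\label{sec:large}

Smallness was used only to make the powers of $S$ and $T$ decay. For any conductivity, $-\Delta+q$ is positive, and so the same decay can be obtained by damping the iteration.

\begin{theorem}
Theorem~\ref{thm:main} remains true with $\Sall$ in place of $\Ssmall$, and with $C$ depending only on $d,B,B',s,m,M$.
\end{theorem}

\begin{proof}
Give $H_0^1(B)$ the inner product $(f,g)=\int_B\nabla f\cdot\nabla g\,dx$. Integrating $\gamma|\nabla(\gamma_2f)|^2=|\nabla f|^2-\nabla(\gamma_2f^2)\cdot\nabla\gamma_1$ yields the classical ground state identity
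\[
(f,f)+\la qf,f\ra=\int_B\gamma|\nabla(\gamma_2f)|^2dx,\qquad f\in H_0^1(B).
\]
By Poincar\'e's inequality, multiplication by $\gamma_2$ and by its inverse $\gamma_1$ are uniformly bounded operators on $H^1_0(B)$. Hence there is $\tau\in(0,1)$, independent of $\gamma\in\Sall$, such that
\begin{equation}\label{coercive}
\tau(f,f)\le(f,f)+\la qf,f\ra\le\tau^{-1}(f,f).
\end{equation}
Put $S_\tau=(1-\tau)I+\tau S$, $T_\tau=(1-\tau)I+\tau T$ and $\eta=1-\tau^2$.

The operator $S$ has its range in $V=\operatorname{span}\{\Phi_1,\dots,\Phi_N\}$, and $(Sf,g)=-\la qf,g\ra$ for $g\in V$. By \eqref{coercive}, $S_\tau$ is self-adjoint on $V$ with spectrum in $[0,\eta]$. For any $f\in L^2(B)$ we have $(Sf,Sf)\le C\|f\|^2$ and
\[
S_\tau^\ell f=(1-\tau)^\ell f+\tau\sum_{i=0}^{\ell-1}(1-\tau)^{\ell-1-i}S_\tau^i(Sf).
\]
Poincar\'e's inequality gives $\|S_\tau^i(Sf)\|\le C\eta^i\|f\|$. Since $1-\tau<\eta$, it follows that $\|S_\tau^\ell\|\le C\eta^\ell$, uniformly in $N$. The same argument with $V=H^1_0(B)$ gives $\|T_\tau^\ell\|\le C\eta^\ell$.

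Now $w_j=\tau v_j+T_\tau w_j$, so $w_j=\tau\sum_{\ell\ge0}T_\tau^\ell v_j$ on $B'$ and $\|w_j\|\le Ch_j$. Redefine $z_j=\tau\sum_{\ell<L}S_\tau^\ell v_j$. Then \eqref{error} holds with $S_\tau,T_\tau$ in place of $S,T$, and \eqref{norms} gives $\|w_j-z_j\|\le C(\eta^L+N^{-2/d})h_j$.

To obtain $X_j=-2z_j$, add $(1-\tau)\omega_3\beta_{13}$ to $W$ in \eqref{weights}, and multiply $C_{nn'}$ and $D_j^{(\ell)}$ by $\tau$. The proof of Theorem~\ref{thm:main} now applies with $\eta$ in place of $\eta_0$.
\end{proof}

\appendix

\section{Harmonic functions}\label{app}

We verify \eqref{tail}. Let $R$ be the radius of $B$, and choose $\rho\in(0,1)$ with $B'\subset\rho^2B$. If $\phi_j$ has degree $n\ge1$, then $v_j$ is a homogeneous harmonic polynomial of degree $n$. Polar coordinates and Green's identity give
\[
\int_Bv_j^2\,dx=\frac R{2n+d},\qquad\int_B|\nabla v_j|^2dx=\int_{\partial B}v_j\,\partial_\nu v_j\,dS=\frac nR .
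\]
By homogeneity, replacing $B$ by $\rho^2B$ multiplies each volume integral by at most $\rho^{4n}$. Thus $h_j^2\le Cn\rho^{4n}$. The spherical harmonics of degree $n$ form a space of dimension at most $Cn^{d-2}$ (it is $2$ for $d=2$ and $2n+1$ for $d=3$). Therefore $J_L\le CL^{d-1}$ and
\[
\sum_{j>J_L}h_j^2\le C\sum_{n>L}n^{d-1}\rho^{4n}\le C\rho^{2L}\sum_{n\ge1}n^{d-1}\rho^{2n}\le C\rho^{2L}.
\]

\begin{thebibliography}{dHKLN25}

\bibitem[AN20]{AN20}
K.~Abraham and R.~Nickl, \emph{On statistical Calder\'on problems}, Math. Stat. Learn. \textbf{2} (2020), 165--216.

\bibitem[Ale88]{Ale88}
G.~Alessandrini, \emph{Stable determination of conductivity by boundary measurements}, Appl. Anal. \textbf{27} (1988), 153--172.

\bibitem[CMV24]{CMV24}
J.~Castro, C.~Mu\~noz, and N.~Valenzuela, \emph{The Calder\'on's problem via DeepONets}, Vietnam J. Math. (2024).

\bibitem[dHKLN25]{dHKLN25}
M.~V. de~Hoop, N.~B. Kovachki, M.~Lassas, and N.~H. Nelsen, \emph{Extension and neural operator approximation of the electrical impedance tomography inverse map}, arXiv:2511.20361 (2025).

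\bibitem[FTO24]{FTO24}
T.~Furuya, K.~Taniguchi, and S.~Okuda, \emph{Quantitative approximation for neural operators in nonlinear parabolic equations}, arXiv:2410.02151 (2024).

\bibitem[FW25]{FW25}
T.~Furuya and J.-N. Wang, \emph{Quantitative approximation theorems for scattering neural operators}, preprint (2025), as cited in \cite{KAFW26}.

\bibitem[KLM21]{KLM21}
N.~Kovachki, S.~Lanthaler, and S.~Mishra, \emph{On universal approximation and error bounds for Fourier neural operators}, J. Mach. Learn. Res. \textbf{22} (2021), no.~290, 1--76.

\bibitem[KLL$^+$23]{KLL23}
N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar, \emph{Neural operator: learning maps between function spaces with applications to PDEs}, J. Mach. Learn. Res. \textbf{24} (2023), no.~89, 1--97.

\bibitem[KAFW26]{KAFW26}
P.-Y. Kow, A.~Aspri, E.~Francini, and J.-N. Wang, \emph{Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map}, arXiv:2610.35404 (2026).

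\bibitem[LS23]{LS23}
S.~Lanthaler and A.~M. Stuart, \emph{The curse of dimensionality in operator learning}, arXiv:2306.15924 (2023).

\bibitem[LTY20]{LTY20}
B.~Li, S.~Tang, and H.~Yu, \emph{Better approximations of high dimensional smooth functions by deep neural networks with rectified power units}, Commun. Comput. Phys. \textbf{27} (2020), 379--411.

\bibitem[LTR17]{LTR17}
H.~W. Lin, M.~Tegmark, and D.~Rolnick, \emph{Why does deep and cheap learning work so well?}, J. Stat. Phys. \textbf{168} (2017), 1223--1247.

\bibitem[Man01]{Man01}
N.~Mandache, \emph{Exponential instability in an inverse problem for the Schr\"odinger equation}, Inverse Problems \textbf{17} (2001), 1435--1444.

\bibitem[MS24]{MS24}
C.~Marcati and C.~Schwab, \emph{Expression rates of neural operators for linear elliptic PDEs in polytopes}, arXiv:2409.17552 (2024).

\bibitem[MLR21]{MLR21}
T.~Marwah, Z.~C. Lipton, and A.~Risteski, \emph{Parametric complexity bounds for approximating PDEs with neural networks}, arXiv:2103.02138 (2021).

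\bibitem[SJ26]{SJ26}
L.~Sarieddine and R.~Jimenez, \emph{Singular value counts and metric entropy in Calder\'on's inverse conductivity problem}, arXiv:2611.37652 (2026).

\bibitem[STW26]{STW26}
J.~C. Schotland, A.~Titi, and J.-N. Wang, \emph{Inverse Born series based neural operators}, arXiv:2608.18262 (2026).

\bibitem[Sog88]{Sog88}
C.~D. Sogge, \emph{Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds}, J. Funct. Anal. \textbf{77} (1988), 123--138.

\bibitem[SU87]{SU87}
J.~Sylvester and G.~Uhlmann, \emph{A global uniqueness theorem for an inverse boundary value problem}, Ann. of Math. (2) \textbf{125} (1987), 153--169.

\end{thebibliography}

\end{document}
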